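\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\wg}{\text{SPARQL}^{\mathrm{W3C}}}
\newcommand{\core}{\text{SPARQL}^{\mathrm{R}}}
\newcommand{\SELECT}{\operatorname{SELECT}}
\newcommand{\AAND}{\mathbin{\mathrm{AND}}}
\newcommand{\UNION}{\mathbin{\mathrm{UNION}}}
\newcommand{\OPT}{\mathbin{\mathrm{OPT}}}
\newcommand{\FILTER}{\mathbin{\mathrm{FILTER}}}
\newcommand{\EXCEPT}{\mathbin{\mathrm{EXCEPT}}}
\newcommand{\bound}{\operatorname{bound}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\ev}[2]{\llbracket #1\rrbracket_{#2}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\dl}{\operatorname{dl}}
\newcommand{\spq}{\operatorname{sp}}
\newcommand{\mra}{\operatorname{mra}}

\begin{document}

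\title{SPARQL, Datalog and relational algebra over multisets:\\
which queries translate, and at what size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Angles and Gutierrez showed that core SPARQL patterns, multiset non-recursive
Datalog with safe negation, and multiset relational algebra (MRA) simulate one
another. We make this correspondence exact and determine its cost. The schema is
fixed, SPARQL reads a multiset database through the usual encoding with one
identifier per copy, and MRA has constants and SQL-style projection.
A query expressed by a core pattern is expressible in Datalog if and only if, on
each support, its multiplicities are polynomials with natural coefficients. The
size of its smallest pattern is then polynomially related to the size of its
smallest program plus the degree and coefficient length of these polynomials.
MRA needs at most a further factor $2^{O(k)}$ for answers of arity $k$, and an
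exponential factor is necessary already with one binary relation. Over plain RDF
graphs, every core pattern translates in polynomial time into both Datalog and MRA.
\end{abstract}

\section{Introduction}

SQL and SPARQL keep duplicates, so a translation between query languages has to
preserve the number of copies of each answer. Angles and Gutierrez~\cite{AG}
identified three formalisms that agree in this sense: the SPARQL patterns built
with AND, UNION, OPTIONAL, FILTER, MINUS and SELECT; non-recursive Datalog with
safe negation, where one counts derivation trees; and a Multiset Relational
Algebra (MRA). Their result, developed in full with Hern\'andez~\cite{AGH}, is a
mutual simulation in which each direction has its own translation of the data.

Mutual simulation does not mean that the languages express the same queries on the
same data. As an illustration, take a relation $R$ with $x$ copies of the value
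$a$. Its RDF encoding gives an identifier to each copy. A pattern can ask for two
different identifiers of the same value, and then it returns $a$ exactly $x(x-1)$
times. No Datalog program over $R$ does this, because whether a program returns
$a$ does not depend on how large $x\ge1$ is. If we add to the pattern a branch
with a single identifier, the count becomes $x(x-1)+x=x^2$, and a program exists
again. So the existence of a translation cannot be decided operator by operator.

The equivalence also says nothing about size. The translations of~\cite{AG} put
filters in conjunctive normal form and unfold Datalog predicates, and each of
these steps can be exponential. They also supply an auxiliary relation that lists
every term of the graph once.

Two questions follow. Which queries do the three languages have in common, and how
large must a translation be? We answer both by looking at the multiplicity of an
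answer as a function of the multiplicities of the facts, the set of facts being
fixed. A query is \emph{polynomial} if these functions are polynomials with natural
coefficients. It is \emph{anchored} if, in addition, each monomial is non-constant
and its facts contain all the values of the answer. Its \emph{weight} is the least
$w\ge1$ such that all degrees are at most $w$ and all coefficients at most $2^w$.
These notions depend on the query alone, and not on how it is written.
Table~\ref{tab} summarizes the resulting bounds.

\begin{table}[t]
\centering
\caption{{\sc Size of translations} for an anchored query of arity $k$ and weight
$w$, given with size $n$, over a fixed schema. The lower bound in $w$ holds for
every query. The lower bound in $k$ holds for a family of queries over one binary
relation with $n=k^{O(1)}$.\smallskip}
\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
 & RDF graphs & \multicolumn{2}{c|}{Multiset databases}\\
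Translation & upper bound & upper bound & lower bound\\ \hline\hline
SPARQL to Datalog & $n^{O(1)}$ & $n^{O(1)}$ & \\ \hline
SPARQL to MRA & $n^{O(1)}$ & $2^{O(k)}n^{O(1)}$ & $2^{\Omega(k)}$\\ \hline
MRA to SPARQL & $n^{O(1)}$ & $n^{O(1)}$ & \\ \hline
Datalog to SPARQL & $(n+w)^{O(1)}$ & $(n+w)^{O(1)}$ & $w^{\Omega(1)}$\\ \hline
\end{tabular}
\end{table}

\paragraph{Contributions.}
We work with a fixed finite schema and with the RDF encoding of~\cite{AG}. MRA has
constants and SQL-style projection, and OPTIONAL may carry a condition as in the
W3C specification. In this setting we prove the following.
\begin{enumerate}
\item Over RDF graphs, every core pattern translates in polynomial time into MRA,
Datalog and the relational fragment of SPARQL, with no auxiliary relations
(Theorem~\ref{thm:graphs}).
\item Over multiset databases, the polynomial queries of core SPARQL are exactly
the anchored queries of Datalog and MRA. Moreover, DISTINCT can be eliminated from
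a pattern for a polynomial query exactly when the query is anchored and has finite
weight (Theorem~\ref{thm:exact}).
\item For every one of these common queries, the least size of a pattern is
polynomially related to the least size of a program plus the weight
(Theorem~\ref{thm:size}). Large weight is therefore the only reason why a program
can be much shorter than every pattern.
\item Over multiset databases, patterns can be exponentially shorter than MRA
expressions, but the gap is at most exponential in the arity of the answer, up to
a polynomial (Theorem~\ref{thm:mra}).
\end{enumerate}
The lower bounds use no complexity-theoretic assumption.

Section~2 fixes the languages. Section~3 introduces counting forms, through which
the translations pass. Section~4 treats RDF graphs. Section~5 compares SPARQL with
Datalog over multiset databases, and Section~6 does the same for MRA. Section~7
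discusses related work.

%=====================================================================
\section{Patterns, programs and expressions}

\paragraph{SPARQL graph patterns.}
We follow~\cite{AG} and omit blank nodes. An RDF graph is a finite set of triples,
and $\ev{P}{G}$ is a multiset of mappings. A triple pattern returns each match
once. AND merges compatible mappings and multiplies multiplicities. UNION adds
multiplicities, and SELECT restricts mappings and adds multiplicities. FILTER keeps
the mappings on which a condition is true; conditions are built from $?x={?y}$,
$?x=c$ and $\bound(?x)$ in the usual three-valued logic. MINUS removes each mapping
that is compatible with, and shares a bound variable with, some mapping of the
right operand. EXCEPT, whose operands have the same in-scope variables, removes
each mapping that occurs in the right operand. Finally,
$P_1\OPT(P_2\FILTER C)$ returns the merges that satisfy $C$ and the mappings of
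$P_1$ that have no such merge. Here $C$ may mention variables of both operands, and
is taken to be true when absent.

A \emph{core pattern} may use all these operators. The fragment $\wg$ omits EXCEPT,
and the fragment $\core$ omits OPT and MINUS. A \emph{pattern with DISTINCT} may
also, at any depth, reset all positive multiplicities to one.

We use two constants $0$ and $1$ that are not RDF terms. A mapping is read as a
tuple over the in-scope variables, with $0$ for ``unbound''.

\paragraph{Multiset databases.}
Fix a finite schema with arities between $1$ and $r$, and an infinite set $\DD$ of
RDF terms, the \emph{data values}. A \emph{database} $D$ is a finite multiset of
facts over $\DD$. We write $D(f)$ for the multiplicity of the fact $f$, and call
$S=\{f:D(f)>0\}$ the \emph{support}. For a sequence of facts,
$D(\bar f)=\prod_jD(f_j)$. A \emph{query} $Q$ of arity $k$ assigns to each $D$ a
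finite multiset of $k$-tuples over $\DD\cup\{0\}$, in which $\bar a$ has
multiplicity $Q(D)(\bar a)$.

The \emph{encoding} $g(D)$ of~\cite{AG} has, for each copy of a fact
$R(c_1,\dots,c_m)$, a fresh \emph{identifier} $u$ and the triples
\begin{equation}\label{eq:enc}
(u,\text{predicate},R),\ (u,\text{rdf:\_}1,c_1),\ \dots,\ (u,\text{rdf:\_}m,c_m).
\end{equation}
The identifiers and the vocabulary (these predicates and the relation names) are
IRIs outside $\DD$, and patterns do not mention identifiers. A pattern $P$
\emph{expresses} $Q$ if $\ev{P}{g(D)}=Q(D)$ for all $D$.

When we speak of queries \emph{over RDF graphs} there is no encoding. The schema is
then one ternary relation $T$, the set $\DD$ contains all RDF terms, and a graph is
a database whose facts have multiplicity one.

\paragraph{Multiset Datalog and MRA.}
A \emph{program} is a safe non-recursive Datalog program with negation and
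(in)equalities, with a goal predicate and with no database relation in a head. The
multiplicity of an atom is its number of derivation trees~\cite{MPR,AG}. Copies of
a fact count as different leaves, while negated atoms and comparisons are only
checked.

An \emph{expression} of MRA is built with selection $\sigma_C$ (for a Boolean
combination $C$ of equalities), projection $\pi$, natural join $\bowtie$,
arithmetic union $\uplus$ and filter difference $\setminus$. The last of these
removes all copies of the tuples that occur on the right. The leaves are relation
names and the relation $\one$, which holds the empty tuple once. As in an SQL
select list, a projection may rename attributes, repeat them and insert constants.
These conventions extend~\cite{AG} and match what a rule head can do.\footnote{Some
extension is needed. Over a unary $R$, if projections cannot repeat attributes or
insert constants, then by induction each derivation uses at least as many facts as
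the expression has attributes. So $q(x,x)\gets R(x)$ has no counterpart. Our lower
bound for MRA holds with the extensions, and hence without them.}

A \emph{circuit} is an expression whose subexpressions, called gates, may be shared.
Size is the number of symbols. All polynomial bounds may depend on the schema.

\begin{lemma}\label{lem:circuits}
Programs and circuits can be translated into each other in polynomial time.
\end{lemma}

\begin{proof}
This is the translation of~\cite{AG} without unfolding. Given a rule, substitute
away the variables that are safe only through equalities. Turn each atom into a
selection followed by a projection onto its variables. Join the positive atoms
(take $\one$ if there are none) and select by the comparisons. For each negated
atom $E'$, replace the current gate $E$ by $E\setminus(E\bowtie E')$. Then project
onto the head. A predicate is the union of its rules.

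Conversely, a leaf, projection, join or difference is one rule, and a union is two
rules, with different predicates for the two operands. For $\sigma_C(E)$, let $e$
be the predicate of $E$, and write $C$ with $\neg$ and $\wedge$. For each
subcondition $B$ define predicates $e_B$ and $\bar e_B$, with the arguments of $e$,
by
\[
e_B\gets e,B\ \ (B\text{ atomic}),\qquad \bar e_B\gets e,\neg e_B,\qquad
e_{\neg B}\gets\bar e_B,\qquad
e_{B\wedge B'}\gets e,\neg\bar e_B,\neg\bar e_{B'}.
\]
Each of these rules has one positive predicate atom, so the multiplicities of $E$
are kept.
\end{proof}

\paragraph{Polynomial queries.}
A sequence $\bar f$ \emph{covers} a tuple $\bar a$ if it contains at least one fact
and every entry of $\bar a$ other than $0$ is an argument of one of its facts. Take
an indeterminate $x_f$ for each fact, and put $x_{\bar f}=\prod_jx_{f_j}$.

\begin{definition}
A query $Q$ is \emph{polynomial} if for every finite set $S$ of facts and every
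$\bar a$ there is $q_{S,\bar a}\in\mathbb N[x_f:f\in S]$ whose value at
$x_f=D(f)$ is $Q(D)(\bar a)$, for all $D$ with support $S$. It is \emph{anchored}
if moreover $\bar f$ covers $\bar a$ whenever $x_{\bar f}$ occurs in
$q_{S,\bar a}$. The \emph{weight} $w(Q)$ of a polynomial query is the least integer
$w\ge1$ such that every $q_{S,\bar a}$ has degree at most $w$ and coefficients at
most $2^w$. It is infinite if there is no such integer.
\end{definition}

The polynomials $q_{S,\bar a}$ are unique, since their values at all positive
integer points are given. For circuits they are provenance polynomials in the
sense of Green et al.~\cite{GKT}, with negation evaluated on the support. We now
describe them.

\paragraph{Derivations.}
By induction, the set of tuples occurring in a gate $E$ depends only on $S$. Call
it $E[S]$. A \emph{derivation} descends through the unfolding of $E$. It enters one
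operand of a union, both operands of a join, the left operand of a difference, and
the only operand of a selection or projection. It chooses a fact of $S$ at each
relation leaf that it reaches. The tuples computed upwards from these facts must
pass all the selections, joins and differences.

Let $N_E(\bar a;\bar f)$ count the derivations of $\bar a$ whose facts, from left
to right, are $\bar f$. With $[\cdot]$ denoting a truth value in $\{0,1\}$,
\begin{equation}\label{eq:rec}
\begin{gathered}
N_R(\bar a;\bar f)=[\bar f=(R(\bar a))],\qquad
N_{\one}(\,;\bar f)=[\bar f\text{ is empty}],\qquad
N_{E\uplus E'}=N_E+N_{E'},\\
N_{\sigma_CE}(\bar a;\bar f)=[C(\bar a)]\,N_E(\bar a;\bar f),\qquad
N_{E\setminus E'}(\bar a;\bar f)=[\bar a\notin E'[S]]\,N_E(\bar a;\bar f),\\
N_{\pi E}(\bar a;\bar f)=\sum_{\pi(\bar b)=\bar a}N_E(\bar b;\bar f),\qquad
N_{E\bowtie E'}(\bar a;\bar f)=\sum_{\bar f=\bar f'\bar f''}
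N_E(\bar a|_E;\bar f')\,N_{E'}(\bar a|_{E'};\bar f'').
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:poly}
A query expressed by a circuit $E$ is polynomial, with
$q_{S,\bar a}=\sum_{\bar f}N_E(\bar a;\bar f)\,x_{\bar f}$. If $E$ is an expression
with $n$ leaves, the weight is at most $n^2$.
\end{lemma}

\begin{proof}
The first claim follows by induction from~\eqref{eq:rec}. In an expression, a
derivation has at most $n$ facts, and is determined by $\bar f$ and the set of
leaves that it reaches. So $N_E\le2^n$, and each coefficient is at most
$n!\,2^n\le2^{n^2}$.
\end{proof}

In particular, the query of a program is polynomial and has finite weight. It is
anchored whenever each rule has a positive predicate atom and each head term is a
variable of such an atom.

%=====================================================================
\section{Counting forms}

A counting form separates the two tasks of a query. A single product of database
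relations supplies the multiplicities of the facts, and a first-order definition
over the support supplies the coefficients.

\subsection{Tests and counters}

Each construction fixes a finite set $K$ of constants containing $0$, $1$, the
relation names and all constants in use. Formulas are evaluated on $S$, with
universe $U_S$ consisting of $K$ and the values in $S$. A \emph{bit} is a variable
restricted to $\{0,1\}$. A fact is coded by its relation name followed by its
arguments, padded with $0$ to length $r+1$. The all-zero tuple codes a \emph{dummy}
$\varepsilon$, which is not a fact. We put $D(\varepsilon)=x_\varepsilon=1$, and we
pad short sequences at the end with dummies.

A \emph{test} is a list of first-order definitions of predicates, each of which may
use the earlier ones. It denotes its last predicate, and its size includes $|K|$.
A \emph{counter} is an integer-valued function of $S$ and a tuple over $U_S$, given
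by a test for its graph. The value is written as a string of bits of fixed length.

\begin{lemma}\label{lem:count}
Comparisons between counters are tests, and the following are counters:
\begin{enumerate}
\item[(a)] the truth value of a test;
\item[(b)] a fixed polynomial-time function applied to a list of values of counters;
\item[(c)] the sum of a counter $W(\bar x,\bar v)$ over
$\bar v\in\{t_1,\dots,t_n\}^m$, where each $t_j$ is a constant or an entry of
$\bar x$.
\end{enumerate}
Each construction appends definitions that are computable in time polynomial in
the arities, the bit lengths, the length of the list, $n$ and $m$.
\end{lemma}

\begin{proof}
Item (a) is immediate. For comparisons and for (b), take a Boolean circuit of
polynomial size for the function, and quantify its gate values existentially. For
(c), sum out one coordinate at a time. The sum over the last one is
$\sum_j[t_j\notin\{t_1,\dots,t_{j-1}\}]\,W(\bar x,v_1,\dots,v_{m-1},t_j)$, which is
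covered by (a) and (b). Each coordinate adds $\lceil\log n\rceil$ bits.
\end{proof}

SPARQL cannot create constants, so we represent them by boundness. A first-order
variable $x$ gets a \emph{block} of SPARQL variables, namely $?x$ and $?x^c$ for
$c\in K$. Let $\Dom_x$ be the union of the following projections of triple
patterns. Three of them bind only $?x$, to a subject, a predicate and an object
respectively; their solutions \emph{denote} the value of $?x$. For each $c$, one
more binds only $?x^c$, to a subject; its solutions denote $c$. On a non-empty
graph $G$, every element of $U_G$ is denoted by some solution.

\begin{lemma}\label{lem:compile}
From a test one can compute in polynomial time:
\begin{enumerate}
\item[(a)] an equivalent first-order formula;
\item[(b)] an expression $E$ such that $E[S]$ is the relation defined by the test;
\item[(c)] over RDF graphs, a $\core$ pattern whose solutions on a non-empty graph
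are, up to multiplicity, all the mappings that denote tuples satisfying the test.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is the known elimination of definitions (see Ferrante and
Rackoff~\cite{FR} and Avigad~\cite{Avigad}), and we include the argument. By naming
subformulas and padding arities, assume that the definitions are
$P_i(\bar x)\equiv\exists y\,\psi_i(\bar x,y)$ with $\psi_i$ quantifier-free. We
build $\Val_i(\bar\jmath,\bar x,b)$, which says that the bits $\bar\jmath$ spell an
index $l\le i$ and that $b$ is the truth value of $P_l(\bar x)$. Let $\Val_0$ be
false, and let $\Val_i$ be
\[
\exists y\,\forall y'\,\exists\bar\beta\,
\bigl(\theta\wedge\forall\bar\jmath'\,\bar x'\,b'\,
(\kappa\to\Val_{i-1}(\bar\jmath',\bar x',b'))\bigr).
\]
Here $\bar\beta$ has one bit for each defined atom in the formulas
$\psi_l(\bar x,y)$ and $\psi_l(\bar x,y')$, $l\le i$. The disjunction $\kappa$ says
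that $(\bar\jmath',\bar x',b')$ is the index, the argument list and the bit of one
of these atoms. This forces $\bar\beta$ to list their truth values. Using
$\bar\beta$ in place of the atoms, $\theta$ says that $\bar\jmath$ spells some
$l\le i$ with $b=[\psi_l(\bar x,y)]\ge[\psi_l(\bar x,y')]$. Thus $b$ is the maximum
of $[\psi_l(\bar x,y)]$ over $y$, as required. Since $\Val_{i-1}$ occurs once, the
sizes add up to a polynomial.

(c) Write the formula with $\neg,\vee,\exists$, and let $\Dom$ be the AND of
$\Dom_x$ over all its variables. For each subformula $\psi$ we give a pattern
$E_\psi$ whose solutions are those of $\Dom$ that denote an assignment satisfying
$\psi$.

The statement ``$x$ denotes $c$'' is the filter $\bound(?x^c)\vee{?x}=c$, without
the second disjunct if $c\in\{0,1\}$. The equality $x=y$ holds if $?x={?y}$ or if
both denote the same $c\in K$. These filters have no negation, so errors do not
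affect whether they are true. An equality atom is therefore a filter on $\Dom$. For
an atom $T(t_1,t_2,t_3)$, join $\Dom$ with a fresh triple pattern, compare its
variables with the $t_i$ in the same way, and project them out. Next,
\[
E_{\neg\psi}=\Dom\EXCEPT E_\psi,\quad
E_{\psi\vee\chi}=E_\psi\UNION E_\chi,\quad
E_{\exists x\psi}=(\SELECT Y\,E_\psi)\AAND\Dom_x,
\]
where $Y$ consists of the blocks other than that of $x$. Finally project onto the
blocks of the free variables. No $E_\psi$ is duplicated.

(b) Use the same construction with one attribute per variable. Now $\Dom_x$ is the
union of all one-column projections of the relations and of $\pi_{x:=c}(\one)$ for
$c\in K$.
\end{proof}

\begin{definition}
A \emph{counting form} with $d\ge1$ slots is a counter $W(\bar a,\bar f)$ with
natural values, where $\bar f$ consists of $d$ codes. It defines the anchored query
\[
Q_W(D)(\bar a)=\sum_{\bar f\in(S\cup\{\varepsilon\})^d,\ \bar f\text{ covers }\bar a}
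W(\bar a,\bar f)\,D(\bar f).
\]
\end{definition}

If $W$ has $b$ bits, then the polynomials of $Q_W$ have degree at most $d$ and
coefficients at most $d!\,2^b$. Hence $w(Q_W)$ is polynomially bounded in the size
of $W$.

\subsection{From circuits to counting forms}

\begin{lemma}\label{lem:toform}
Given a circuit $E$ for an anchored query $Q$ and an integer $w\ge w(Q)$, a counting
form for $Q$ is computable in time polynomial in $|E|+w$.
\end{lemma}

\begin{proof}
The relations $E'[S]$, for the gates $E'$ of $E$, form a test with one definition
per gate. Gate by gate, we define the counter $\min(2^w,N_{E'}(\bar a;\bar f))$ on
padded sequences of at most $w$ facts, and give it the value zero on other tuples
of codes.

Truncating natural numbers at $2^w$ before adding or multiplying them does not
change the truncated result. So we may apply~\eqref{eq:rec} to the counters of the
operands and truncate again. The sum for a join has at most $w+1$ terms. In the sum
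for a projection, a term is non-zero only if each entry of $\bar b$ is a constant
of $E$ or an argument in $\bar f$. Hence Lemma~\ref{lem:count} applies. Truncation
keeps the bit length $O(w)$, so each gate adds polynomially many symbols.

By Lemma~\ref{lem:poly}, $N_E(\bar a;\bar f)$ is at most the coefficient of
$x_{\bar f}$ in $q_{S,\bar a}$. It is therefore at most $2^w$, and it vanishes
unless $\bar f$ covers $\bar a$ and has length at most $w$. The counter of the
output gate is thus a counting form for $Q$.
\end{proof}

The hypothesis concerns the output only. Inner gates may have exponential degree.

\subsection{From counting forms to queries}

\begin{lemma}\label{lem:fromform}
From a counting form $W$ one can compute in polynomial time:
\begin{enumerate}
\item[(a)] a circuit for $Q_W$;
\item[(b)] over RDF graphs, a $\core$ pattern and an expression that agree with
$Q_W$ on every graph.
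\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{generator} is a circuit together with a test that accepts some of its rows
and reads a pair $(\bar a,\bar f)$ from each accepted row, where $\bar a$ is held
in attributes $y_1,\dots,y_k$. The accepted rows must correspond one to one to the
pairs in which $\bar f$ covers $\bar a$, and must have multiplicity $D(\bar f)$.

Given a generator, join it with $b$ columns $\pi_{z:=0}(\one)\uplus\pi_{z:=1}(\one)$,
where $b$ is the bit length of $W$. Call the result $\Gamma$, and read the new
columns as a number $z$. Let $B$ be the expression of Lemma~\ref{lem:compile}(b)
for the test ``the row is not accepted, or $z\ge W(\bar a,\bar f)$''. Each accepted
row survives with exactly $W(\bar a,\bar f)$ values of $z$, so
\begin{equation}\label{eq:filter}
Q_W=\pi_{y_1,\dots,y_k}(\Gamma\setminus B).
\end{equation}

(a) Let $F$ be the union of the coded database relations and one row $\varepsilon$.
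Join $d$ copies of $F$ on disjoint attributes. Let $v_1,\dots,v_{dr}$ be the
argument attributes and let $v_0$ be the constant $0$. Add the attributes $y_i$ one
at a time. To add $y_i$, take the union over $0\le p\le dr$ of the current gate,
selected by $v_p\notin\{v_0,\dots,v_{p-1}\}$ and extended by $y_i:=v_p$. Each
possible value of $y_i$ is produced once, and sharing keeps the size polynomial.
Accept the rows in which $\bar f$ contains a fact.

(b) For a triple pattern $\tau=(?s,?p,?o)$ and a fresh variable $?v$, put
\[
\tau[?v:={?s}]\ =\ (\tau\AAND(?v,?p,?o))\FILTER(?v={?s}),
\]
and similarly for $?p$ and $?o$. Since a graph is a set, this has exactly one
solution per triple. For $i\le k$, with a fresh $\tau$ each time, let $O_i$ be the
union of the four patterns
\begin{gather*}
\tau,\qquad\tau[?y_i:={?s}],\qquad\tau[?y_i:={?p}]\FILTER(?p\ne{?s}),\\
\tau[?y_i:={?o}]\FILTER(?o\ne{?s}\wedge{?o}\ne{?p}).
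\end{gather*}
It returns once each pair of a triple $s_i$ and a value $y_i$ that is $0$ or a
component of $s_i$.

Let $\Gamma$ be the AND of $O_1,\dots,O_k$, of fresh triple patterns
$\tau_1,\dots,\tau_d$, and of $d+b$ patterns $\tau_1\UNION\tau_1[?e:={?s}]$. In the
latter, $?s$ is the subject of $\tau_1$ and $?e$ is fresh each time. We read $?e$ as
the bit $1$ if it is bound, and as $0$ otherwise. Then $\Gamma$ returns exactly once
each choice of the pairs $(s_i,y_i)$, of triples $t_1,\dots,t_d$, of bits
$e_1,\dots,e_d$, and of a $b$-bit number $z$.

Put $\bar a=\bar y$, and let $f_j=t_j$ if $e_j=1$ and $f_j=\varepsilon$ otherwise.
Accept if $\bar f$ covers $\bar a$, each $t_j$ with $e_j=0$ is the first fact of
$\bar f$, and each $s_i$ is the first fact of $\bar f$ that covers $a_i$. For each
$z$, a covering pair has exactly one accepted solution.

Let $B$ be the pattern of Lemma~\ref{lem:compile}(c), on fresh variables, for the
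test ``not accepted, or $z\ge W(\bar a,\bar f)$''. Let the filter $L$ say that the
blocks of $B$ denote the values and bits of the solution of $\Gamma$. With $Y$ the
in-scope variables of $\Gamma$, the required pattern is
\[
\SELECT{?y_1}\dots{?y_k}\,
\bigl(\Gamma\EXCEPT\SELECT Y\,((\Gamma\AAND B)\FILTER L)\bigr).
\]
On the empty graph, both this pattern and $Q_W$ are empty.

For MRA, build the same rows from copies of $T$, using projections to copy values
and constants for bits and unbound entries. Then apply~\eqref{eq:filter}.
\end{proof}

%=====================================================================
\section{Polynomial translations over RDF graphs}

We first turn a pattern into a circuit. The treatment of unbound values goes back
to Polleres~\cite{Polleres} and is used in~\cite{AG,AGH}. Here sharing takes the
place of their compatibility relation.

\begin{lemma}\label{lem:pattern}
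A core pattern with $n$ occurrences of triple patterns can be translated in
polynomial time into a circuit over $T$ that agrees with it on all RDF graphs. The
query of this circuit is anchored and has weight at most $n^2$, and every derivation
has at most $n$ facts.
\end{lemma}

\begin{proof}
The attributes are the in-scope variables. A triple pattern is a selection and a
projection of $T$. SELECT is a projection, EXCEPT is a difference, and UNION is a
union after padding with $0$.

For a filter $C$, define two-valued conditions $C^+$ and $C^-$ saying that $C$ is
true and that $C$ is false. For an equality, both require its variables to differ
from $0$. For $\bound(?x)$ they are $x\ne0$ and $x=0$. A variable out of scope is
read as $0$. Further, $(\neg C)^\pm=C^\mp$,
$(C_1\wedge C_2)^+=C_1^+\wedge C_2^+$ and $(C_1\wedge C_2)^-=C_1^-\vee C_2^-$, and
dually for $\vee$. These conditions have linear size, and FILTER becomes
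$\sigma_{C^+}$.

For the other operators, let $E_1,E_2$ be the gates of the operands. Rename each
attribute $x$ of $E_2$ to $x'$ and join the two gates. Select by
$x=x'\vee x=0\vee x'=0$ for each shared variable $x$. Then, for each shared $x$ in
turn, replace the current gate $J$ by
\begin{equation}\label{eq:merge}
\pi_{\dots,\,x'':=x}\,\sigma_{x\ne0}(J)\ \uplus\ \pi_{\dots,\,x'':=x'}\,\sigma_{x=0}(J).
\end{equation}
The final $J$ lists the compatible pairs together with their merges, and AND is a
projection of it. MINUS is $E_1\setminus\pi\sigma(J)$, where $\sigma$ asks for a
shared variable that is non-zero on both sides and $\pi$ keeps the left mapping.
For OPT with condition $C$, let $J'=\sigma_{C^+}(J)$, with $C$ evaluated on the
merge. Take the union of the merges in $J'$ and of $E_1\setminus\pi(J')$ padded
with $0$.

By induction, a derivation reaches at least one occurrence of a triple pattern,
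reaches each at most once, and its triples cover its result. It is also determined
by the occurrences reached and the sequence of triples. Indeed, the occurrences
decide the unions that come from UNION and OPT, and the values decide the
unions~\eqref{eq:merge}. The bound on the weight follows as in Lemma~\ref{lem:poly}.
\end{proof}

\begin{theorem}\label{thm:graphs}
Over RDF graphs, every core pattern can be translated in polynomial time into an
equivalent $\core$ pattern, $\wg$ pattern, MRA expression and program. Conversely,
an expression over $T$ for an anchored query can be translated into a pattern in
polynomial time. A program $\Pi$ for such a query can be translated in time
polynomial in $|\Pi|+w$, given a bound $w$ on the weight.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:pattern} and~\ref{lem:circuits} give the program.
Lemmas~\ref{lem:pattern}, \ref{lem:toform} and~\ref{lem:fromform}(b) give the
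expression and the $\core$ pattern. The converse uses Lemmas~\ref{lem:circuits}
and~\ref{lem:poly} in place of Lemma~\ref{lem:pattern}.

To pass from $\core$ to $\wg$ we use the familiar negation by failure
(cf.~\cite{KK}). Replace $P_1\EXCEPT P_2$, with in-scope variables $Y$, by
\[
\SELECT Y\,\Bigl(\bigl(P_1\OPT((P_2'\AAND(?s,?p,?o))\FILTER C)\bigr)
\FILTER\neg\bound(?s)\Bigr).
\]
Here $?s,?p,?o$ are fresh and $P_2'$ is $P_2$ on fresh primed variables. The
condition $C$ says, for each $?x\in Y$, that $?x={?x'}$ or both are unbound. If
$P_1$ has a solution, the graph is non-empty, so the extra triple pattern has a
match. The replacement is therefore correct, and it duplicates neither operand.
\end{proof}

%=====================================================================
\section{Polynomial SPARQL $\equiv$ anchored Multiset Datalog}

We return to multiset databases. A program reads $D$ and a pattern reads $g(D)$, in
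both directions of the comparison.

\subsection{From Datalog to SPARQL}

By Lemmas~\ref{lem:circuits} and~\ref{lem:toform}, it suffices to start from a
counting form.

\begin{lemma}\label{lem:encode}
From a counting form $W$ one can compute in polynomial time a core pattern that
expresses $Q_W$.
\end{lemma}

\begin{proof}
We define a counting form $W'$ over graphs, with $d$ groups of $r+1$ slots. A group
\emph{stands for} $\varepsilon$ if it holds only dummies. It stands for
$R(c_1,\dots,c_m)$ if it lists the triples~\eqref{eq:enc} for some $u$, in that
order, followed by dummies. Put $W'(\bar a,\bar t)=W(\bar a,\bar f)$ if the groups
of $\bar t$ stand for a sequence $\bar f$ that covers $\bar a$, and
$W'(\bar a,\bar t)=0$ otherwise.

To evaluate $W$ inside $g(D)$, define each relation of $S$ by existentially
quantifying $u$ in~\eqref{eq:enc}, and restrict the quantifiers of $W$ to $U_S$.
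Exactly $D(\bar f)$ sequences $\bar t$ stand for $\bar f$, and they cover $\bar a$
if $\bar f$ does. So $Q_{W'}(g(D))=Q_W(D)$. Now apply Lemma~\ref{lem:fromform}(b).
Its proof treats each graph separately, so the behaviour of $W'$ on graphs that are
not encodings is irrelevant.
\end{proof}

\subsection{From SPARQL to Datalog}

A pattern sees the identifiers and a program does not. Removing them produces
negative terms, as in $x(x-1)=x^2-x$, and these may cancel only against terms that
list the same facts in another order. We cannot collect the terms on one canonical
ordering, because data values are unordered. The next lemma collects them on a
definable set of orderings, whose size turns out to divide the total.

\begin{lemma}\label{lem:sym}
Let $Z(\bar a,\bar f)$ be an integer-valued counter with $d$ slots. Suppose that its
sum over the distinct rearrangements of $\bar f$ is always non-negative. Then one
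can compute in polynomial time a counter $W$ with natural values and the same sums.
\end{lemma}

\begin{proof}
We suppress $\bar a$. For a permutation $\rho$ of the slots, let
$\bar f\rho=(f_{\rho(1)},\dots,f_{\rho(d)})$. The \emph{profile} of $\bar f$ is the
list of the numbers $Z(\bar f\rho)$, in the lexicographic order of the $\rho$. Call
$\bar f$ \emph{minimal} if no rearrangement has a lexicographically smaller profile.
The set
\[
H_{\bar f}=\{\eta: Z(\bar f\eta\rho)=Z(\bar f\rho)\text{ for all }\rho\}
\]
is a group, and it depends only on the profile. The function
$\rho\mapsto Z(\bar f\rho)$ is constant on its right cosets. Hence
\[
W(\bar f)=[\bar f\text{ is minimal}]\cdot\frac1{|H_{\bar f}|}\sum_\rho Z(\bar f\rho)
\]
is an integer.

Fix a minimal $\bar f$. Let $A$ be the number of permutations that fix it, and let
$c\ge0$ be the sum of $Z$ over its distinct rearrangements. Then
$\sum_\rho Z(\bar f\rho)=Ac$. The minimal rearrangements are the $\bar f\eta$ with
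$\eta\in H_{\bar f}$. There are $|H_{\bar f}|/A$ of them, and each receives
$Ac/|H_{\bar f}|\ge0$. Their total is $c$.

Permutations are strings of polynomially many bits. One profile is smaller than
another if it is smaller at some $\rho$ and they agree at all earlier permutations.
So minimality and membership in $H_{\bar f}$ are tests of polynomial size.
Lemma~\ref{lem:count} provides the sum, the number $|H_{\bar f}|$ and the quotient.
\end{proof}

\begin{lemma}\label{lem:decode}
Let $Q$ be a polynomial query expressed by $P$.
\begin{enumerate}
\item[(a)] If $P$ is a core pattern, a counting form for $Q$ is computable from $P$
in polynomial time. The degree of each $q_{S,\bar a}$ is at most the number of
occurrences of triple patterns in $P$.
\item[(b)] If $P$ is a pattern with DISTINCT, and $Q$ is anchored and has finite
weight, then $Q$ has a counting form.
\end{enumerate}
\end{lemma}

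\begin{proof}
Include the vocabulary of the encoding in $K$.

\emph{Step 1: multiplicities count tuples.} There is a first-order formula $\varphi$
such that, for every graph $G$ and every $\bar a$ over $U_G$,
\begin{equation}\label{eq:sharp}
\ev{P}{G}(\bar a)=|\{\bar y\in U_G^{\,n}:G\models\varphi(\bar a,\bar y)\}|.
\end{equation}
Other tuples $\bar a$ have multiplicity zero.

In case (a), Lemmas~\ref{lem:pattern} and~\ref{lem:toform} give a counting form
$W_P$ over graphs. Let $\bar y=(\bar t,z)$, and let $\varphi$ say that $\bar t$ is a
sequence of triples and dummies covering $\bar a$, and that the bits $z$ spell a
number below $W_P(\bar a,\bar t)$. By Lemma~\ref{lem:compile}(a), $\varphi$ is
computable in polynomial time.

In case (b), build the circuit of Lemma~\ref{lem:pattern} with additional DISTINCT
gates, and use induction. For $T$, the tuple $\bar y$ is empty. A join concatenates
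the two tuples $\bar y$. A union adds a bit that chooses the operand, and pads with
$0$. A projection appends its input tuple to $\bar y$. A selection adds a conjunct,
and a difference adds the conjunct $\neg\exists\bar y'\varphi'$ for its right
operand. DISTINCT replaces $\varphi$ by $\exists\bar y\,\varphi$ and makes $\bar y$
empty. At the end, pad with $0$ so that $n\ge1$.

\emph{Step 2: removing the identifiers.} Let $M$ be the number of variables in
$\bar a$, $\bar y$ and $\varphi$, so that $M\ge n$. Fix $S$, and let $G_S$ encode
the database with $M$ copies of each fact of $S$. Name its identifiers $(f,i)$, with
$f\in S$ and $i\le M$. For $\bar f\in S^m$ with $m\le n$, let $V(\bar a;\bar f)$
count the tuples $\bar y$ such that $G_S\models\varphi(\bar a,\bar y)$ and the
distinct identifiers in $\bar y$, in order of first appearance, are
$(f_1,1),\dots,(f_m,m)$.

Let $D$ have support $S$ and all multiplicities at least $M$, and regard $G_S$ as a
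subgraph of $g(D)$. Permuting the identifiers of one fact is an automorphism of
$g(D)$ that fixes $U_S$ pointwise. We claim that each subformula of $\varphi$ has
the same truth value in the two graphs, under assignments in the smaller one. In
the induction, only an existential witness outside $G_S$ needs attention. It is an
identifier of some fact $f$. At most $M-1$ other variables are assigned, so some
$(f,i)$ is unused, and exchanging it with the witness proves the claim.

Now group the tuples in~\eqref{eq:sharp}, for $G=g(D)$, by their lists of distinct
identifiers. By the automorphisms and the claim, a list whose facts are $\bar f$
contributes $V(\bar a;\bar f)$. The number of such lists is
$\prod_i(D(f_i)-e_i(\bar f))$, where $e_i(\bar f)=|\{j<i:f_j=f_i\}|$. Two
polynomials that agree at all integer points with coordinates at least $M$ are
equal. Therefore
\begin{equation}\label{eq:falling}
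q_{S,\bar a}=\sum_{m\le n}\ \sum_{\bar f\in S^m}V(\bar a;\bar f)
\prod_{i=1}^m\bigl(x_{f_i}-e_i(\bar f)\bigr).
\end{equation}
Note that $e_i=0$ at the first occurrence of a fact. So every monomial of the
product for $\bar f$ involves exactly the facts of $\bar f$.

\emph{Step 3: $V$ is a counter.} Code $(f,i)$ by the code of $f$ followed by $i$ in
binary. Code $v\in U_S$ by the tuple $(0,v,0,\dots,0)$ of the same length. The
universe and the triples of $G_S$ are then defined in $S$ by formulas of polynomial
size. So tests on $G_S$ become tests on $S$, with polynomial growth.

In case (a), take a tuple $(\bar t,z)$ counted by $V(\bar a;\bar f)$. Every triple
of $\bar t$ has one of the $(f_i,i)$ as its subject. All entries of the tuple are
thus among these identifiers, the arguments in $\bar f$, and $K$. By
Lemma~\ref{lem:count}(c), $V$ is a counter computable in polynomial time. Since
$\bar t$ covers $\bar a$, and the non-zero entries of an answer are data values,
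$\bar f$ covers $\bar a$ as well. By~\eqref{eq:falling}, $Q$ is anchored. Each
triple has only one identifier, so $m$ is at most the number of triples in $\bar t$.
With Lemma~\ref{lem:pattern}, this gives the bound on the degree.

In case (b), let $w=w(Q)$. The products in~\eqref{eq:falling}, taken once for each
multiset of facts, are products of falling factorials, and such products form a
basis of the polynomial ring. As $V\ge0$, the coordinate of $q_{S,\bar a}$ at the
product for $\bar f$ is at least $V(\bar a;\bar f)$. A monomial of degree at most
$w$ expands into basis elements with the same set of indeterminates. The
coefficients of this expansion are products of Stirling numbers of the second kind,
and are at most $w^w$. At most $2^w$ monomials of degree at most $w$ have a given
set of indeterminates, and each has coefficient at most $2^w$ in $q_{S,\bar a}$.
Hence $V\le(4w)^w$, independently of $S$. Counting tuples up to a fixed threshold is
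first-order definable, so $V$ is given by a counter.

\emph{Step 4: removing the signs.} For $\bar h\in(S\cup\{\varepsilon\})^n$ put
\[
Z(\bar a,\bar h)=\sum_{\bar f}V(\bar a;\bar f)
\prod_{i\le|\bar f|,\ h_i=\varepsilon}\bigl(-e_i(\bar f)\bigr).
\]
The sum ranges over the sequences $\bar f$ of at most $n$ facts that, after padding,
satisfy $h_i\in\{f_i,\varepsilon\}$ for all $i$. Expanding~\eqref{eq:falling} gives
$q_{S,\bar a}=\sum_{\bar h}Z(\bar a,\bar h)\,x_{\bar h}$. In a non-zero term, every
fact of $\bar f$ occurs in $\bar h$. So $Z$ is a counter by Lemma~\ref{lem:count},
at polynomial additional cost.

The sum of $Z$ over the rearrangements of $\bar h$ is the coefficient of
$x_{\bar h}$ in $q_{S,\bar a}$, which is non-negative. Reset $Z$ to zero whenever
$\bar h$ does not cover $\bar a$. This changes no coefficient, since $Q$ is anchored.
Lemma~\ref{lem:sym} now gives a counting form for $Q$.
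\end{proof}

\subsection{The correspondence and its cost}

The two directions combine into the main results.

\begin{theorem}\label{thm:exact}
For a query $Q$ on multiset databases, the following are equivalent:
\begin{enumerate}
\item[(i)] $Q$ is anchored and is expressed by a program;
\item[(ii)] $Q$ is anchored and is expressed in MRA;
\item[(iii)] $Q$ is polynomial and is expressed by a core pattern;
\item[(iv)] $Q$ is anchored, has finite weight, and is expressed by a pattern with
DISTINCT;
\item[(v)] $Q$ has a counting form.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:circuits} and unfolding give (i)$\Leftrightarrow$(ii).
Lemmas~\ref{lem:poly} and~\ref{lem:toform} give (ii)$\Rightarrow$(v), and
Lemmas~\ref{lem:fromform}(a) and~\ref{lem:circuits} give (v)$\Rightarrow$(i). A
counting form defines an anchored query of finite weight, so (v) implies (iii) and
(iv) by Lemma~\ref{lem:encode}. Each of these implies (v) by Lemma~\ref{lem:decode}.
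\end{proof}

The conditions are all needed, already over one unary relation $R$. The core
pattern with multiplicity $x(x-1)$ from the introduction is not polynomial. Applying
DISTINCT to $R$ gives a polynomial query of weight one that is not anchored. Taking
the product of that query with $R$, and projecting onto the column of $R$, gives the
polynomials $|S|\cdot x_f$. This query is anchored and has infinite weight.

For $Q$ as in Theorem~\ref{thm:exact}, let $\dl(Q)$, $\spq(Q)$ and $\mra(Q)$ be the
least sizes of a program, a core pattern and an expression for $Q$. By
Theorem~\ref{thm:graphs}, restricting patterns to $\wg$ or to $\core$ changes
$\spq(Q)$ only polynomially.

\begin{theorem}\label{thm:size}
For each schema there is a polynomial $p$ such that every query as in
Theorem~\ref{thm:exact} satisfies
\[
\spq(Q)\le p\bigl(\dl(Q)+w(Q)\bigr)\qquad\text{and}\qquad
\dl(Q)+w(Q)\le p\bigl(\spq(Q)\bigr).
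\]
\end{theorem}

\begin{proof}
The first bound follows from Lemmas~\ref{lem:circuits}, \ref{lem:toform}
and~\ref{lem:encode}. For the second, Lemma~\ref{lem:decode}(a) gives a counting
form of size polynomial in $\spq(Q)$. This bounds the weight, and
Lemmas~\ref{lem:fromform}(a) and~\ref{lem:circuits} give the program.
\end{proof}

The weight can be exponential in $\dl(Q)$. Take the rules $p_0(x,y)\gets R(x,y)$ and
$p_{i+1}(x,y)\gets p_i(x,y),p_i(y,x)$ for $i<m$. They have size $O(m)$, and the
polynomial of $p_m(a,a)$ is $x_{R(a,a)}^{2^m}$. By Lemma~\ref{lem:decode}(a), every
core pattern for this query has at least $2^m$ occurrences of triple patterns.

%=====================================================================
\section{The relational side: the size of MRA expressions}

In Lemma~\ref{lem:fromform}, values reached the output columns through shared gates,
or through extra copies of a relation without duplicates. An expression over a
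multiset database can use neither. This section determines the price.

\begin{theorem}\label{thm:mra}
For each schema there are a polynomial $p$ and a constant $c$ such that every query
of arity $k$ as in Theorem~\ref{thm:exact} satisfies
\[
\spq(Q)\le p\bigl(\mra(Q)\bigr)\qquad\text{and}\qquad
\mra(Q)\le2^{ck}\,p\bigl(\spq(Q)\bigr).
\]
If the schema has a binary relation, then for $m\ge2$ there are such queries $Q_m$,
of arity $2m$, with $\spq(Q_m)=m^{O(1)}$ and $\mra(Q_m)\ge2^{m/3}$.
\end{theorem}

\begin{proof}
The first bound follows from Lemmas~\ref{lem:circuits} and~\ref{lem:poly} and
Theorem~\ref{thm:size}.

\emph{The upper bound for MRA.} Lemma~\ref{lem:decode}(a) gives a counting form of
polynomial size, with $d$ slots. By~\eqref{eq:filter}, it suffices to find a
generator that is an expression of size $2^{O(k)}d^{O(1)}$ and has a test of
polynomial size.

For $I\subseteq\{1,\dots,k\}$ we define a relation $H_I$. For each $i\in I$, a row
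holds a fact $s_i\in S$, a value $y_i$ that is $0$ or an argument of $s_i$, and a
slot number $j_i\in\{1,\dots,d\}$ in binary. We require that $j_i=j_{i'}$ implies
$s_i=s_{i'}$. The multiplicity of the row is the product of the $D(s_i)$, with one
factor for each distinct slot number.

For $B\ne\emptyset$, let $L_B$ consist of the rows of $H_B$ in which all slot
numbers are equal. To express it, take a union over all relations and all ways of
assigning to each $i\in B$ either an argument position or the constant $0$. Each
term uses one copy of the relation. It selects the facts in which every assigned
position is the first with its value, joins with the constant relation
$\{1,\dots,d\}$, and projects. The size is $(r+1)^{|B|}(k+d)^{O(1)}$.

Now $H_\emptyset=\one$, and for $I\ne\emptyset$,
\[
H_I=\biguplus_{(I_1,B,I_2)}\sigma\bigl(H_{I_1}\bowtie L_B\bowtie H_{I_2}\bigr).
\]
The union ranges over the ordered partitions of $I$ with $|I_1|<|I|/2$ and
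$|I_2|\le|I|/2$. The selection requires the slot numbers of $I_1$ to be smaller, and
those of $I_2$ larger, than that of $B$. For each row of $H_I$ there is exactly one
$j$ with $|\{i:j_i<j\}|<|I|/2\le|\{i:j_i\le j\}|$. So exactly one term produces the
row, and it does so with the right multiplicity. The largest size $t(n)$ for
$|I|\le n$ satisfies
\[
t(n)\le3^n\bigl(2\,t(\lfloor n/2\rfloor)+(r+1)^n(k+d)^{O(1)}\bigr),
\]
which gives $t(k)=2^{O(k)}d^{O(1)}$.

Join $H_{\{1,\dots,k\}}$ with $d$ copies of the expression $F$ from
Lemma~\ref{lem:fromform}(a), holding $f'_1,\dots,f'_d$. From a row, read $f_j=s_i$
if $j=j_i$ for some $i$, and $f_j=f'_j$ otherwise. Accept if $\bar f$ contains a
fact, $f'_{j_i}=\varepsilon$ for all $i$, and each $j_i$ is the first slot of
$\bar f$ whose fact covers $y_i$. Every covering pair has exactly one accepted row,
of multiplicity $D(\bar f)$. This is the required generator.

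\emph{The lower bound.} Let $Q_m$ be the query of $p_m$ in the program with the rule
$p_1(x_1,y_1)\gets R(x_1,y_1)$ and, for $2\le j\le m$ and $i\le j$, the rules
\[
p_j(x_1,\dots,x_j,y_1,\dots,y_j)\gets
p_{j-1}(x_1,\dots,x_{j-1},y_1,\dots,y_{i-1},y_{i+1},\dots,y_j),\ R(x_j,y_i).
\]
The multiplicity of $(\bar a,\bar b)$ is the permanent of the matrix with entries
$D(R(a_i,b_j))$. The program has size $O(m^3)$, and the query is anchored with weight
$O(m\log m)$. By Theorem~\ref{thm:size}, $\spq(Q_m)=m^{O(1)}$.

Let $E$ be an expression for $Q_m$. We adapt the counting argument for monotone
computations of the permanent (cf.\ Jerrum and Snir~\cite{JS}). Choose $2m$ distinct
data values $a_i,b_j$ that do not occur in $E$, and let $S$ consist of all the facts
$R(a_i,b_j)$. By Lemma~\ref{lem:poly}, the facts of each derivation of
$(\bar a,\bar b)$ list a perfect matching without repetition, and all $m!$ matchings
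occur.

Trace the output columns from the root downwards, through attributes. At a selection
or union, a column continues to every operand. At a difference it continues to the
left operand. At a projection it follows the projection list, and stops if it meets
a constant. At a join it continues to the left operand if that has the attribute,
and to the right operand otherwise. Let $I_v$ be the set of those values $a_i,b_j$
whose columns reach the node $v$. Since $E$ is a tree, there is only one path to $v$,
so the same set $I_v$ serves for all derivations.

Consider a derivation of $(\bar a,\bar b)$ that reaches $v$. Within it no column stops
at a constant, by the choice of the values. So each value in $I_v$ occurs in a fact
below $v$, and each other value occurs in a fact that is not below $v$. But every
value occurs in only one fact of the derivation. Hence the facts below $v$ form a
perfect matching of $I_v$. If $|I_v|=2j$, at most $j!\,(m-j)!$ matchings have a
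derivation that reaches $v$.

Follow any derivation from the root, and at each join take an operand with the larger
set $I_v$. The number $j$ starts at $m$, ends at most at $1$, and loses at most half
its value in each step. So the derivation reaches a node with $m/3<j\le2m/3$. For
such $j$ we have $\binom mj\ge2^{\min(j,m-j)}\ge2^{m/3}$. Each such node therefore
accounts for at most $m!/2^{m/3}$ matchings, and $E$ has at least $2^{m/3}$ nodes.
\end{proof}

%=====================================================================
\section{Related Work and Conclusions}

The closest results are the equivalence of Angles and Gutierrez~\cite{AG} and its
journal development with Hern\'andez~\cite{AGH}. The three languages, the encoding
and the basic operator translations come from there. Kontchakov and
Kostylev~\cite{KK} compared the non-monotone operators of SPARQL. They showed, under
complexity assumptions, that removing the condition from OPTIONAL needs an
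exponential increase in size. Theorem~\ref{thm:graphs} is consistent with this,
because its target languages have either that condition or an exact difference.
Kaminski et al.~\cite{KKG} analysed the power that subqueries and aggregates add to
SPARQL. Console et al.~\cite{CGL} compared fragments of bag relational algebra,
including those with duplicate elimination. Bertossi et al.~\cite{BGP} represented
bags by tuple identifiers in an extension of Datalog.

Several recent works look for a calculus for bags. Badia et al.~\cite{BKN} proved a
Codd theorem over semirings, for an algebra with arithmetic difference and duplicate
elimination. Libkin~\cite{Libkin} and Gatterbauer~\cite{Gatterbauer} examined whether
bag semantics can be given declaratively. These works relate languages as a whole,
whereas Theorems~\ref{thm:exact} and~\ref{thm:size} give criteria and bounds for each
individual query.

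Among our tools, the polynomials come from provenance~\cite{GKT}, and the elimination
of definitions from~\cite{FR,Avigad}. Replacing a circuit of small degree by a sum
over a small formula parallels Valiant's treatment of arithmetic
circuits~\cite{Valiant}, and the final count of matchings is in the style
of~\cite{JS}.

\medskip

With one encoding fixed, core SPARQL and multiset Datalog have in common exactly the
queries that admit a counting form. On these queries, the weight measures what SPARQL
loses in size against Datalog, and the arity bounds what MRA loses against SPARQL.
The second loss comes from duplicates in the input, since it disappears over RDF
graphs.

We have not optimized the exponents of the polynomials. The translation from Datalog
takes a bound on the weight as input, and does not compute the weight. The criterion
for eliminating DISTINCT concerns polynomial queries on encoded databases, and we
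leave open a corresponding criterion over arbitrary RDF graphs.

\end{document}
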